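# Ontology-Mediated Queries with Ontologies of Depth 1: Alternation Depth of Rewritings via Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which query shapes guarantee that *OWL 2 QL* ontology-mediated queries with ontologies of depth 1 have polynomial-size rewritings in which ∧ and ∨ alternate boundedly often. For classes of Gaifman graphs closed under topological minors, the answer is a gap theorem. If the class omits some chain of pentagons, then positive existential rewritings of alternation depth 4 suffice, as they do for trees. Otherwise, even first-order rewritings of polynomial size need logarithmic alternation depth. For bipartite subdivisions of the graphs in a minor-closed class of planar graphs, bounded depth is possible iff the class omits some diamond graph and some nested Wheatstone bridge. This rests on a classification of the minor-closed classes of planar graphs in whose subgraphs directed reachability is in non-uniform $\mathsf{AC}^0$. We also identify hypergraph programs that compute exactly $\mathsf{AC}^0$. All lower bounds are unconditional.

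## 1 Introduction

### 1.1 Ontology-based data access

An ontology-mediated query (OMQ) consists of an ontology $\mathcal T$ and a conjunctive query (CQ) $\boldsymbol q$. To answer it with a database engine, one compiles it into a *rewriting*, an ordinary query that returns the certain answers over any data. For example, let

$$\mathcal T=\{\mathit{Professor}(x)\to\exists y\,(\mathit{teaches}(x,y)\land \mathit{examines}(x,y))\},$$
$$\boldsymbol q(x_1,x_2)=\exists y\,(\mathit{teaches}(x_1,y)\land \mathit{examines}(x_2,y)).$$

Then $\boldsymbol q(x_1,x_2)\lor(x_1=x_2\land \mathit{Professor}(x_1))$ is a rewriting. The disjunction reflects a choice: $y$ can be matched in the data or by a labelled null. In larger CQs such choices interact, and short rewritings have to nest unions and joins. The ontology above is of *depth 1*, as its nulls generate no further nulls.

### 1.2 Succinctness and alternation

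Bienvenu et al. [5], continuing the work of Kikot et al. [17], studied when OMQs have polynomial-size first-order (FO), positive existential (PE) and nonrecursive datalog (NDL) rewritings. For ontologies of depth 1, CQs of bounded treewidth have polynomial-size PE-rewritings. Tree-shaped CQs even have polynomial-size $\mathsf\Pi_4$-rewritings, whose matrix is of the form ${\land}{\lor}{\land}{\lor}$. Subsequent work [6] optimised the cost of evaluating NDL-rewritings.

The $\mathsf\Pi_4$ bound suggests a question that does not seem to have been raised:

> *Which shapes of CQs, besides trees, admit polynomial-size rewritings with boundedly many alternations of unions and joins, and how many alternations do they need?*

Depth 1 is the natural setting. With ontologies of depth 2, linear CQs already encode monotone branching programs [5, Sections 5.3 and 6.3], and hence parity as a projection.

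The question has a counterpart in circuit complexity. Bienvenu et al. match classes of hypergraph programs with $\mathsf\Pi_3$, $\mathsf{NC}^1$, $\mathsf{NL}/\mathsf{poly}$ and other classes, but give no match for $\mathsf{AC}^0$.

### 1.3 Results

Table 1 summarises our results.

| Gaifman graphs | Condition | Alternation depth needed for polynomial size |
|---|---|---|
| a class closed under topological minors | omits some pentagon chain $Z_k$ | at most 4 |
| | otherwise | $\Omega(\log n)$ |
| bipartite subdivisions of a minor-closed planar class | the class omits some $D_k$ and some $W_k$ | bounded |
| | otherwise | $\Omega(\log n)$ |
| bipartite $h$-outerplanar | fixed $h\ge5$ | between $h-2$ and $2h+3$ |

*Table 1. OMQs of size $n$ with ontologies of depth 1. Upper bounds are for PE-rewritings, and lower bounds for FO-rewritings. The graphs $Z_k$, $D_k$, $W_k$ are defined in Sections 4 and 5.*

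One might expect the number of alternations to grow gradually as CQs move away from trees. For classes closed under topological minors, which include all minor-closed classes, it does not. The $\mathsf\Pi_4$ bound holds until the class contains all chains of pentagons, and then no constant suffices. In particular, the bound holds for graphs of bounded treedepth, graphs with a bounded feedback vertex set, and graphs without cycles longer than 4. It fails for outerplanar graphs of degree 3.

Pentagons are hard because they offer paths of different parities. This cannot happen in bipartite CQs, such as those in which every relationship is reified. There the problem becomes one of reachability. We solve it for minor-closed classes of planar graphs, where there are two obstructions and the required depth can be an arbitrarily large constant. Our proof of this upper bound uses planarity, and we leave the non-planar case open.

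The closest earlier result on reachability is that of Barrington et al. [4], who showed that grids of constant width capture the $\mathsf{AC}^0$ hierarchy. Lemma 4 below adapts their use of planar duality. Other $\mathsf{AC}^0$ upper bounds are known for bounded planar cutwidth [14] and bounded treedepth [10]. Theorem 4 gives a necessary and sufficient condition, and it covers classes of unbounded pathwidth and unbounded outerplanarity. Its circuits are monotone, as PE-rewritings require. This is not automatic, because monotone functions in $\mathsf{AC}^0$ need not be in monotone $\mathsf{AC}^0$ [1, 8].

Chains of cycles have appeared as obstructions in kernelisation [7]. Our main graph-theoretic tool for them is the ladder theorem of Huynh et al. [16].

Section 2 fixes the terminology, and Section 3 translates the problem into one about Boolean functions of graphs. Sections 4 and 5 analyse these functions. Section 6 derives the bounds in Table 1, and Section 7 lists open problems.

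## 2 OMQs, rewritings and circuits

We use the definitions and conventions of [5, Sections 2 and 3]. In particular, ontologies contain no axioms with $\bot$, and those of depth 1 have no reflexive roles. Rewritings may use equality but no constants, and must be correct over all data instances. This excludes the rewritings of [12], which assume special constants in the data.

The *Gaifman graph* of a CQ has the variables as vertices. Two distinct variables are adjacent if they occur in a common atom.

Boolean circuits and formulas have unbounded fan-in, with negations only on inputs. A $\mathsf\Pi_3$-formula has the form ${\land}{\lor}{\land}$, and a $\mathsf\Sigma_3$-formula the form ${\lor}{\land}{\lor}$. The classes $\mathsf{AC}^0$ and $\mathsf{mAC}^0$ (monotone $\mathsf{AC}^0$) are non-uniform. A *projection* of a function is obtained by substituting constants and literals for its variables.

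The *alternation depth* of an FO-formula is the depth of the formula obtained by pushing negations to the atoms, erasing the quantifiers and merging nested occurrences of the same connective. For an NDL-query, it is twice the length of the longest path in the dependence graph.

We need three lower bounds.

- **(C1)** For $d\ge2$, circuits of depth $d$ for the parity of $k$ bits have size $2^{\Omega(k^{1/(d-1)})}$ [15].
- **(C2)** Formulas of depth $d+1$ for this function have size $2^{\Omega(d(k^{1/d}-1))}$ [19]. So polynomial-size formulas have depth $\Omega(\log k)$.
- **(C3)** For every $d\ge3$, some polynomial-size formulas of depth $d$ have no equivalent polynomial-size circuits of depth $d-1$ [15].

A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$. For $H$ of maximum degree 3, this is the same as being a minor. A graph is *$h$-outerplanar* if it has a plane drawing that is emptied by $h$ rounds of deleting all vertices on the outer face. This property is inherited by subgraphs.

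## 3 OMQ rewritings as Boolean functions

### 3.1 Graph functions

For a graph $G=(V,E)$, we take variables $p_e$ for $e\in E$ and $p_v,r_v$ for $v\in V$, and set

$$f_G=\bigvee_{U\subseteq V\text{ independent}}\Big(\bigwedge_{v\in U}r_v\ \land\bigwedge_{v\notin U}p_v\ \land\bigwedge_{e\cap U=\emptyset}p_e\Big).\tag{1}$$

Here $U$ stands for the set of variables mapped to nulls. The next theorem is a variant of the translations in [5, Sections 4 and 5.2] that keeps track of depth.

**Theorem 1.** *(i) Suppose $f_G$ is computed by a monotone formula $\Phi$ of depth $d$. Then every OMQ $\boldsymbol Q$ with an ontology of depth 1 and Gaifman graph $G$ has a PE-rewriting of size $|\Phi|\cdot|\boldsymbol Q|^{O(1)}$ and alternation depth at most $d+2$. If $\Phi$ is a $\mathsf\Pi_3$-formula, this is a $\mathsf\Pi_4$-rewriting.*

*(ii) There is an OMQ $\boldsymbol Q_G$ of size $O(|V|+|E|)$, with an ontology of depth 1 and Gaifman graph $G$, such that any FO- or NDL-rewriting of size $S$ and alternation depth $d$ gives a circuit for $f_G$ of size $O(S)$ and depth at most $d$. For FO-rewritings, the circuit is a formula.*

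*Proof.* (i) For ontologies of depth 1, a tree witness has a single internal variable $v$ and consists of all atoms containing $v$ [5, Section 5.2]. So two tree witnesses conflict iff their internal variables are adjacent. Up to existential quantifiers, the formula $\mathsf{tw}_v$ of such a witness is a conjunction of equalities and one disjunction of atoms. Put $\mathsf{tw}_v=\bot$ if $v$ has no tree witness.

Make the following substitution in (1):

- replace $r_v$ by $\mathsf{tw}_v$;
- replace $p_v$ by the conjunction of the atoms whose only variable is $v$;
- replace $p_e$ by the conjunction of the atoms containing both ends of $e$.

With the quantifier prefix of the CQ, this is the tree-witness rewriting over complete data. It becomes a rewriting over arbitrary data when each atom is replaced by a suitable polynomial-size disjunction of possibly quantified atoms [5, Section 3].

The same substitutions in $\Phi$ give an equivalent formula, in which every input of $\Phi$ has become a formula of the form ${\land}{\lor}$. It remains to rename the bound variables apart and move the quantifiers to the front.

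(ii) Orient the edges of $G$ arbitrarily. The Boolean CQ has the atoms $A_v(z_v)$ for $v\in V$ and $R_e(z_u,z_v)$ for $e=(u,v)$. The ontology contains, for each $v\in V$, the axiom

$$B_v(x)\to\exists y\,\Big(A_v(y)\land\bigwedge_{e=(v,u)}R_e(y,x)\land\bigwedge_{e=(u,v)}R_e(x,y)\Big).$$

Given an input for $f_G$, take the data instance with one individual $a$ that contains $A_v(a)$ if $p_v=1$, $B_v(a)$ if $r_v=1$, and $R_e(a,a)$ if $p_e=1$. Add a fact with a fresh predicate to keep it nonempty.

The canonical model has a null $w_v$ for each $v$ with $r_v=1$. The atom $A_v(z_v)$ forces $z_v$ to be mapped to $w_v$, or to $a$ with $p_v=1$. For $e=(u,v)$, the relation $R_e$ contains $(w_u,a)$ and $(a,w_v)$ whenever these nulls exist. It contains $(a,a)$ iff $p_e=1$, and it contains no pair of nulls. So the certain answer is the value of $f_G$.

Over one individual, quantifiers can be erased and equalities are true, so an FO-rewriting becomes a formula for $f_G$. An NDL-rewriting becomes a circuit with an ∧-gate for each clause and an ∨-gate for each head predicate. ∎

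### 3.2 Hypergraph programs

A *hypergraph program* (HGP) is a hypergraph whose vertices are labelled by constants and literals. It returns 1 iff some pairwise disjoint hyperedges cover all vertices whose labels evaluate to 0. It is *monotone* if no label is a negated variable, and of *degree at most 2* if each vertex lies in at most two hyperedges. Its *conflict graph* has the hyperedges as vertices, two of them being adjacent if they intersect.

**Proposition 1.** *(i) An HGP of degree at most 2 with conflict graph $G$ computes the conjunction of some of its labels and a function obtained from $f_G$ by substituting conjunctions of labels for the variables.*

*(ii) Any projection of $f_G$ with all $r_v=1$ is computed by an HGP of degree at most 2 and size $O(|V|+|E|)$ with conflict graph $G$. This HGP is monotone if the projection uses no negated variables.*

*Proof.* (i) Set $r_v=1$. For $p_{uv}$, take the labels of the vertices in $u\cap v$. For $p_v$, take those of the vertices lying only in $v$. Conjoin the labels of the vertices lying in no hyperedge.

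(ii) Take the vertex set $V\cup E$, labelled by the values substituted for the $p_v$ and $p_e$, and the hyperedges $\{v\}\cup\{e\in E\mid v\in e\}$ for $v\in V$. ∎

## 4 Chains of pentagons

The *pentagon chain* $Z_k$ consists of $k$ disjoint 5-cycles, with non-adjacent vertices $s_i,t_i$ chosen on the $i$th cycle, and the edges $t_is_{i+1}$ for $i<k$.

```
   o          o          o
  / \        / \        / \
s1   t1 -- s2   t2 -- s3   t3
 |   |      |   |      |   |
 o---o      o---o      o---o
```
*Fig. 1. The pentagon chain $Z_3$.*

**Theorem 2.** *The parity of $k$ bits, or its negation, is a projection of $f_{Z_k}$ with all $r_v=1$.*

*Proof.* Let $\xi_1,\dots,\xi_k$ be the bits. Set $p_v=0$ for $v\in\{s_1,t_k\}$ and $p_v=1$ for the other vertices. Set $p_e=0$ on the edges $t_is_{i+1}$. In the $i$th cycle, set $p_e=\xi_i$ on the arc of length 2 between $s_i$ and $t_i$, and $p_e=\neg\xi_i$ on the arc of length 3.

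The edges with $p_e=0$ form an induced path from $s_1$ to $t_k$ of length $3k-1+\sum_i\xi_i$. A set $U$ satisfying (1) must contain both ends of this path and exactly one end of each of its edges. Such an independent set exists iff the length is even. ∎

The rest of this section shows that there is no other obstruction among topological minors.

**Theorem 3.** *Fix $k\ge1$. If $Z_k$ is not a topological minor of $G$, then $f_G$ is computed by a monotone $\mathsf\Pi_3$-formula of size polynomial in the size of $G$.*

By De Morgan's laws, it suffices to give a $\mathsf\Sigma_3$-formula for $\neg f_G$ all of whose inputs are negated variables. All formulas constructed in this section have such inputs, and we write $x_e$ for $\neg p_e$. By distributivity, polynomial-size $\mathsf\Sigma_3$-formulas are closed under conjunctions of boundedly many formulas. They are also closed under polynomial disjunctions.

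### 4.1 Clean walks

Fix an input and regard each vertex $v$ as the proposition "$v\in U$". Then $f_G=1$ iff the following 2-CNF $\varphi$ is satisfiable:

- $\bar u\lor\bar v$ for every edge $uv$;
- $u\lor v$ for every edge with $x_{uv}=1$;
- the unit clause $v$ if $p_v=0$, and the unit clause $\bar v$ if $r_v=0$.

Its binary clauses define an implication graph [3]. For adjacent $u,v$, this graph has the arc $u\to\bar v$, and it has the arc $\bar u\to v$ iff $x_{uv}=1$. By a *walk* we mean a directed walk in this graph, possibly of length 0. A walk from $l$ to $l'$ gives, by contraposition, a walk from $\bar l'$ to $\bar l$.

Call a walk *clean* if no two of its literals of the same sign have adjacent vertices in $G$. Walks of length at most 1 are clean, and so are subwalks of clean walks.

A clean walk cannot contain both $v$ and $\bar v$, since a literal next to $v$ on the walk is negative and its vertex is adjacent to $v$. Thus, after removing repetitions, a clean walk follows a simple path in $G$.

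Call a literal $l$ *basic* if it is a unit clause of $\varphi$, or if some walk from $\bar l$ to $l$ is a concatenation of three clean walks. Basic literals are consequences of $\varphi$.

**Lemma 1.** *$\varphi$ is unsatisfiable iff there is a clean walk from a basic literal to the negation of a basic literal.*

*Proof.* The implication $(\Leftarrow)$ is clear. For $(\Rightarrow)$, we first show:

$(\ast)$ Every walk that is not clean has a vertex $w$ such that $\bar w$ is basic, and either $w$ occurs before the last position or $\bar w$ occurs after the first.

Take a minimal subwalk that is not clean. It is a concatenation of two clean walks, and its end literals have the same sign and adjacent vertices $u,v$. If it leads from $u$ to $v$, then appending the arc $v\to\bar u$ shows that $\bar u$ is basic. If it leads from $\bar u$ to $\bar v$, then prefixing the arc $v\to\bar u$ shows that $\bar v$ is basic. This proves $(\ast)$.

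Let $L$ be the set of literals reachable from basic ones. Suppose $L$ has no complementary pair, and make its literals true. This satisfies all unit clauses and all binary clauses with an assigned variable. So the remaining clauses are unsatisfiable. By [3], some walk through unassigned variables then contains a complementary pair. This walk is not clean, so by $(\ast)$ it contains an assigned variable, which is a contradiction.

Therefore $L$ has a complementary pair. By contraposition, some walk leads from a basic literal to the negation of a basic literal. A shortest such walk is clean, since otherwise $(\ast)$ gives a shorter prefix or suffix with the same property. ∎

Let $H$ be a subgraph of $G$, and let $l,l'$ be literals on its vertices. An *$H$-test* for $(l,l')$ is a formula that is

- true whenever a clean walk from $l$ to $l'$ uses only edges of $H$, and
- false whenever there is no walk from $l$ to $l'$ at all.

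Its value on the other inputs is unconstrained.

### 4.2 Subgraphs without a pentagon

A *pentagon between $s$ and $t$* in $H$ consists of a cycle $C$ and two disjoint, possibly trivial, paths from $s$ and $t$ to $C$. Each path meets $C$ only in its last vertex, and these two vertices split $C$ into arcs of lengths at least 2 and at least 3.

Suppose $s\neq t$ are connected in $H$. Then there are blocks $B_1,\dots,B_m$ of $H$ and vertices $s=c_0,c_1,\dots,c_m=t$ such that the simple $s$–$t$ paths are exactly the concatenations of simple $c_{i-1}$–$c_i$ paths in the $B_i$. Each $B_i$ is an edge or is 2-connected. We call this the *block path* from $s$ to $t$. There is a pentagon between $s$ and $t$ iff some $B_i$ has one between $c_{i-1}$ and $c_i$.

**Lemma 2.** *Suppose $H$ has no pentagon between $s$ and $t$, and $l,l'$ are literals on $s$ and $t$. Then $(l,l')$ has an $H$-test that is a CNF with at most $\max(1,|E(H)|)$ clauses.*

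*Proof.* We use induction on $|E(H)|$. If $s=t$, or if $s$ and $t$ are not connected in $H$, a constant is a test. Otherwise, consider a block $B=B_i$ of the block path, with $u=c_{i-1}$ and $v=c_i$.

We claim that, in $B$, the vertices $u$ and $v$ are adjacent or have the same neighbours. Suppose they are not adjacent. Then $B$ is 2-connected and has two internally disjoint $u$–$v$ paths. As there is no pentagon, both have length 2, say $uav$ and $ubv$.

Let $c$ be another neighbour of $u$, and take a shortest path in $B-u$ from $c$ to $\{a,b,v\}$. If it ends in $a$, then $uc\dots av$ and $ubv$ form a pentagon. The case of $b$ is symmetric. So it ends in $v$, and it is a single edge, since otherwise $uc\dots v$ and $uav$ form a pentagon. Hence $c$ is a neighbour of $v$. The claim follows by symmetry.

Now consider a clean walk without repetitions from $l$ to $l'$ in $H$. If $u$ and $v$ are adjacent, their literals on the walk have opposite signs. Otherwise, the vertex after $u$ is adjacent to both, so their signs are equal. Thus $l$ determines the signs at all the $c_i$. If the resulting literal at $t$ is not $l'$, the constant 0 is a test.

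Otherwise, we take the conjunction over all blocks of the following formulas. Here $w$ ranges over the neighbours of $u$ in $B$.

| $u$ and $v$ | Literals | Formula |
|---|---|---|
| adjacent | $u,\ \bar v$ | $1$ |
| adjacent | $\bar u,\ v$ | $x_{uv}\lor\Psi$ |
| same neighbours | $\bar u,\ \bar v$ | $\bigvee_w x_{uw}$ |
| same neighbours | $u,\ v$ | $\bigvee_w x_{wv}$ |

In the second row, $\Psi$ is the $(B-uv)$-test for $(\bar u,v)$ given by the induction hypothesis, and we add $x_{uv}$ to each of its clauses.

Each of these formulas is a $B$-test. This is immediate for the first two rows. In the third, any walk leaving $\bar u$ within $B$ needs some $x_{uw}=1$, and then $\bar u\to w\to\bar v$ is a walk. The fourth row is symmetric. Each block $B$ contributes at most $|E(B)|$ clauses. ∎

### 4.3 Proof of Theorem 3

We use the following result.

**Ladder theorem** (Huynh et al. [16]). *For every $\ell$ there is $h$ such that any graph without the $2\times\ell$ grid as a minor has a vertex colouring with $h$ colours in which every 2-connected subgraph has a colour occurring exactly once.*

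The $2\times3k$ grid contains a subdivision of $Z_k$: take $k$ consecutive disjoint 6-cycles and join them along the top row. As $Z_k$ has maximum degree at most 3, $G$ does not have this grid as a minor. Fix a colouring as in the ladder theorem, with $h$ depending only on $k$.

We show by induction on $j\le h$ that every subgraph $H$ using at most $j$ colours has polynomial-size $\mathsf\Sigma_3$-tests for all pairs of literals. For $j=0$ there is nothing to prove. Let $l,l'$ be literals on $s,t$. As before, we may assume that there is a block path from $s$ to $t$.

Call $B_i$ *bad* if it has a pentagon between $c_{i-1}$ and $c_i$. There are at most $2k-2$ bad blocks. Otherwise, taking every second one gives $k$ pairwise disjoint bad blocks, and joining their pentagons along the block path gives a subdivision of $Z_k$.

The bad blocks and the maximal runs of other blocks divide the block path into at most $4k$ segments. We take the disjunction, over all choices of signs at the vertices where segments meet, of the conjunction of tests for the segments. Lemma 2 provides the tests for the runs.

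A bad block $B$ is 2-connected, so it has a vertex $z$ whose colour is unique in $B$. The induction hypothesis applies to $B-z$. A clean walk in $B$ without repetitions visits $z$ at most once. It is therefore a concatenation of at most four pieces, each a single arc or a clean walk in $B-z$. So a $B$-test is obtained as a disjunction, over the intermediate literals, of conjunctions of at most four arc conditions and $(B-z)$-tests.

We have used only polynomial disjunctions and conjunctions of boundedly many formulas. This completes the induction.

Let $\Phi(l,l')$ be the resulting $G$-tests. Let $\upsilon(v)=\neg p_v$ and $\upsilon(\bar v)=\neg r_v$, and put

$$\beta(l)=\upsilon(l)\lor\bigvee_{l_1,l_2}\big(\Phi(\bar l,l_1)\land\Phi(l_1,l_2)\land\Phi(l_2,l)\big).$$

If $l$ is basic then $\beta(l)$ is true, and if $\beta(l)$ is true then $\varphi\models l$. By Lemma 1,

$$\neg f_G=\bigvee_{l,l'}\big(\beta(l)\land\beta(l')\land\Phi(l,\bar l')\big).$$

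This is equivalent to a polynomial-size $\mathsf\Sigma_3$-formula. ∎

Together with Proposition 1, Theorems 2 and 3 give:

**Corollary 1.** *Let $\mathcal G$ be closed under topological minors. Polynomial-size HGPs of degree at most 2 with conflict graphs in $\mathcal G$ either compute only functions in $\mathsf\Pi_3$, or compute a function outside $\mathsf{AC}^0$.*

## 5 Bipartite graphs and reachability

For a graph or multigraph $G$, take variables $x_{uv}$ and $x_{vu}$ for each edge $uv$, indicating which of its two arcs are *present*. The function $\mathrm{Reach}_G(s,t)$ returns 1 iff the present arcs contain a directed path from $s$ to $t$.

**Proposition 2.** *(i) If $G$ is bipartite, then $\neg f_G=\bigvee_{s,t}(\alpha_s\land\omega_t\land \rho_{st})$. Here $\alpha_s,\omega_t$ are negated variables, and $\rho_{st}$ is obtained from $\mathrm{Reach}_G(s,t)$ by substituting 1 or some $\neg p_e$ for each variable.*

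*(ii) Let $G^\bullet$ result from subdividing every edge of a multigraph $G$ once, and let $s\ne t$ be vertices of $G$. Then $\neg\mathrm{Reach}_G(s,t)$ is a projection of $f_{G^\bullet}$.*

*Proof.* (i) Let $V_0,V_1$ be the sides of $G$, and replace $U$ by $U'=(V_0\setminus U)\cup(V_1\cap U)$. For an edge $uv$ with $u\in V_0$, the binary clauses of $\varphi$ say that $U'$ is closed under the arc $v\to u$, and also under $u\to v$ if $p_{uv}=0$. Each unit clause forces a vertex into or out of $U'$. So $\varphi$ is unsatisfiable iff a vertex forced out is reachable from a vertex forced in.

(ii) Take $V_0=V(G)$. If $w$ subdivides $uv$, set $p_{uw}=\neg x_{uv}$ and $p_{vw}=\neg x_{vu}$. Set $r_s=p_t=0$ and all other vertex variables to 1. The claim follows from the description in (i). ∎

A *network* is a multigraph with two distinct terminals in which every vertex and edge lies on a simple path between the terminals. A *rooted minor* of a network is a minor in which the terminals remain distinct and serve as the terminals. We define two sequences of networks.

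- The *diamond* $D_0$ is an edge. The network $D_{k+1}$ consists of two copies of $D_k$, in series if $k$ is even and in parallel if $k$ is odd.
- The *nested Wheatstone bridge* $W_k$ has vertices $a_i,b_i$ for $0\le i\le k$, all four edges between consecutive pairs, and the *middle edge* $a_kb_k$. Its terminals are $a_0,b_0$. Thus $W_{k+1}$ is $W_1$ with the middle edge replaced by $W_k$.

Each of these networks has an automorphism exchanging its terminals, and is a rooted minor of the next one in its sequence.

**Theorem 4.** *For a minor-closed class $\mathcal G$ of planar graphs, the following are equivalent:*

1. *the functions $\mathrm{Reach}_G(s,t)$, for $G\in\mathcal G$, have circuits of bounded depth and size polynomial in the size of $G$;*
2. *they have monotone formulas of bounded depth and polynomial size;*
3. *$\mathcal G$ omits some $D_k$ and some $W_k$.*

The implication $(2)\Rightarrow(1)$ is trivial. The implication $(1)\Rightarrow(3)$ follows from (C1) and two classical encodings of parity (cf. [11]).

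- In $W_k$, make $a_{i-1}\to a_i$ and $b_{i-1}\to b_i$ present if $\xi_i=0$. Make $a_{i-1}\to b_i$ and $b_{i-1}\to a_i$ present if $\xi_i=1$. Then $b_k$ is reachable from $a_0$ iff $\sum_i\xi_i$ is odd.
- We have $g\oplus g'=(g\land\neg g')\lor(\neg g\land g')$. By induction, the parity of $2^j$ bits and its negation are therefore projections of reachability between the terminals of $D_{2j}$, which has $4^j$ edges.

We prove $(3)\Rightarrow(2)$ in Sections 5.1–5.3.

### 5.1 Bonds and 3-connected graphs

Let $G$ be connected and $s\ne t$. An *$s$–$t$ bond* is a partition $(A,B)$ of the vertices into two connected sets with $s\in A$ and $t\in B$.

If $t$ is not reachable from $s$, then some $s$–$t$ bond has no present arc from $A$ to $B$. Indeed, let $A_0$ be the set reachable from $s$, let $B$ be the component of $t$ in $G-A_0$, and let $A$ be the rest.

For a set $X$ of vertices containing $s$ and $t$, a *trace* on $X$ is a set $A\cap X$, where $(A,B)$ is an $s$–$t$ bond. Such traces have also been used in integer programming [2].

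**Lemma 3.** *For distinct $a,b\in X$, let $J_{ab}$ be a formula that is true if some directed $a$–$b$ path has no inner vertex in $X$, and false if there is no directed $a$–$b$ path. Then*

$$\mathrm{Reach}_G(s,t)=\bigwedge_{Y\text{ a trace on }X}\ \ \bigvee_{a\in Y,\ b\in X\setminus Y}J_{ab}.$$

*Proof.* Given an $s$–$t$ path and a trace $Y$, there are consecutive $X$-vertices $a\in Y$ and $b\notin Y$ on the path, and then $J_{ab}$ is true. If there is no $s$–$t$ path, take a bond without present arcs from $A$ to $B$. The disjunction for its trace is false. ∎

**Lemma 4.** *If $G$ is $h$-outerplanar and has $n$ vertices, then $\mathrm{Reach}_G(s,t)$ has a monotone formula of size $n^{O(h)}$ and depth at most $2h$ with an output ∧-gate.*

*Proof.* We may assume that $G$ is connected and $s\ne t$. Let $X$ consist of $s$, $t$ and the vertices on the outer face. The edges cut by a bond form a cycle in the dual graph, so the boundary walk of the outer face changes sides at most twice. Hence there are $O(n^2)$ traces on $X$. Apply Lemma 3 with

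$$J_{ab}=x_{ab}\lor\bigvee_{a',b'\notin X}\big(x_{aa'}\land\mathrm{Reach}_{G-X}(a',b')\land x_{b'b}\big),$$

where variables of non-edges are 0. If $h=1$, the result is a CNF. Otherwise, $G-X$ is $(h-1)$-outerplanar and we use induction. Merging adjacent ∧-gates, we add two levels. ∎

**Lemma 5.** *A 3-connected planar graph without a $W_k$ minor, $k\ge1$, is $(2k+1)$-outerplanar.*

*Proof.* Otherwise, some vertex survives $2k+1$ rounds of deletion in a plane drawing. It is enclosed by a cycle deleted in round $2k+1$, which is enclosed by a cycle deleted in round $2k$, and so on. This gives $2k+1$ disjoint nested cycles. By Menger's theorem, three disjoint paths join the innermost cycle to the outermost one.

A plane graph with $m$ disjoint nested cycles and three such paths has as a minor the Cartesian product of a triangle and an $m$-vertex path [18] (see also [13]). For $m=2k+1$, denote the vertices of this product by $(c,j)$, with $c\in\mathbb Z_3$ and $0\le j\le2k$. Put

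$$A_i=\{(i,2i-1),(i,2i),(i,2i+1)\},\qquad B_i=\{(i+1,2i),(i+2,2i),(i+2,2i+1)\},$$

omitting the pairs that are out of range. These sets are disjoint and connected. Each of $A_i,B_i$ is adjacent to each of $A_{i+1},B_{i+1}$, and $A_k$ is adjacent to $B_k$. So they form a $W_k$ minor. ∎

### 5.2 Reachability between terminals

Call an edge of a network with terminals $s,t$ *one-way* if all simple $s$–$t$ paths through it traverse it in the same direction. This notion and the next lemma go back to Duffin [9].

**Lemma 6.** *If an edge $ab$ of a network $M$ is not one-way, then $W_1$ is a rooted minor of $M$ with $ab$ as its middle edge.*

*Proof.* In $M-ab$ there are disjoint paths $P$ from $s$ to $a$ and $R$ from $t$ to $b$. There are also disjoint paths $P'$ from $s$ to $b$ and $R'$ from $t$ to $a$. In particular, $s,t,a,b$ are distinct.

If the second vertex $v$ of $P'$ is not on $R$, contract $sv$. As $v$ is on neither $R$ nor $R'$, both pairs of disjoint paths survive, possibly shortened. Proceed symmetrically if the second vertex of $R'$ is not on $P$.

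When neither step applies, $s$ has a neighbour in $R-t$ and $t$ has one in $P-s$. Contracting $P-s$ and $R-t$ gives the required minor. ∎

We use the standard decomposition along 2-separations [20]. Every network $N$ with at least two edges is obtained from a network $M$, its *skeleton*, by replacing the edges of $M$ with smaller networks, its *children*. The skeleton consists of two edges in series or in parallel, or becomes simple and 3-connected when its terminals are joined by an edge. The skeleton and the children are rooted minors of $N$. Iterating gives a decomposition tree whose leaves are edges.

From now on, $k$ is fixed and $G$ is a 2-connected planar graph with neither $D_k$ nor $W_k$ as a minor. We call a formula *small* if it is monotone and its depth and the exponent of its size (as a power of $|V(G)|$) are bounded in terms of $k$.

Choose an edge $e=ss'$ and decompose the network $G-e$ with terminals $s,s'$. Every skeleton, with an edge added between its terminals, is a minor of $G$. By Lemmas 4 and 5, all reachability functions of all skeletons have small formulas. The decomposition tree, however, can be arbitrarily deep.

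**Lemma 7.** *For every network $N$ in the decomposition tree, reachability from one terminal of $N$ to the other has a small formula.*

*Proof.* Denote this function by $F(N)$. Let $d(N)$ and $w(N)$ be the largest $d$ and $w$ such that $D_d$ and $W_w$ are rooted minors of $N$. Both numbers are less than $k$, and neither increases on passing to a child. We use induction on $d(N)+w(N)$.

Call a child, and the corresponding edge of the skeleton $M$, *heavy* if both of its numbers equal those of its parent. Then:

- **(a)** Heavy edges are one-way. Otherwise, Lemma 6 gives a rooted $W_{w(N)+1}$ minor of $N$.
- **(b)** If $d(N)$ is even, no simple path between the terminals of $M$ has two heavy edges. Otherwise, contracting the other edges of the path gives two copies of $D_{d(N)}$ in series.
- **(c)** If $d(N)$ is odd, no bond between the terminals of $M$ cuts two heavy edges. Otherwise, contracting its two sides gives two copies of $D_{d(N)}$ in parallel.

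Let $N_1,\dots,N_r$ be the heavy children, with terminals ordered as prescribed by (a). Then

$$F(N)=g_N(F(N_1),\dots,F(N_r)).$$

Here $g_N$ is the reachability function of $M$ in which the reverse arcs of heavy edges are set to 0, and the arcs of other edges are replaced by the functions of the corresponding children. By the induction hypothesis, $g_N$ has a small formula. If $N$ is an edge, we let $r=0$ and take its variable as $g_N$.

Let $\boldsymbol e_i$ be the $i$th unit vector. If $d(N)$ is even, then (b) and monotonicity give

$$F(N)=g_N(\boldsymbol0)\lor\bigvee_i\big(g_N(\boldsymbol e_i)\land F(N_i)\big).\tag2$$

If $d(N)$ is odd, then

$$F(N)=g_N(\boldsymbol1)\land\bigwedge_i\big(g_N(\boldsymbol1-\boldsymbol e_i)\lor F(N_i)\big).\tag3$$

In (3), the left side implies the right by monotonicity. If $F(N)=0$, take a bond $(A,B)$ of $M$ with no present arc from $A$ to $B$. If no heavy edge is directed from $A$ to $B$, then $g_N(\boldsymbol1)=0$. Otherwise, by (c), there is exactly one such edge, say the $i$th. Then $F(N_i)=0$ and $g_N(\boldsymbol1-\boldsymbol e_i)=0$.

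All descendants reached from $N$ by heavy steps have the same value of $d$, so the same identity applies to all of them. Unfolding (2) gives a disjunction over these descendants $N'$. The disjunct for $N'$ is the conjunction of $g_{N'}(\boldsymbol0)$ and the coefficients $g(\boldsymbol e_i)$ along the tree path to $N'$. Unfolding (3) gives the dual formula.

In both cases, we obtain a formula of depth 2 and quadratic size over the functions $g$. So each of the at most $2k$ induction steps adds bounded depth and a polynomial factor in size. ∎

### 5.3 Proof of Theorem 4

It remains to treat arbitrary vertices $s\neq t$. Reachability in a graph is a conjunction of reachability functions along the block path. So we may assume that $G$ is 2-connected and decomposed as above, with $e$ incident to $s$.

Take a branch $G-e=N_0,N_1,\dots,N_m$ of the decomposition tree that ends in an edge incident to $t$. Let $\sigma_i$ be the pair of terminals of $N_i$, and let $S_i$ consist of the edges of $N_i$ that are not in $N_{i+1}$. We apply Lemma 3 to $X=\bigcup_i\sigma_i$.

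A simple path between two vertices of $X$ with no inner vertex in $X$ is the edge $e$, or the edge $N_m$, or lies in some $S_i$. In the last case, its ends are in $\sigma_i\cup\sigma_{i+1}$. So we can take

$$J_{ab}=x_{ab}\lor\bigvee_{i<m:\ a,b\in\sigma_i\cup\sigma_{i+1}}\mathrm{Reach}_{N_i}(a,b).$$

Here $a$ and $b$ are vertices of the skeleton of $N_i$. Substituting the formulas of Lemma 7 into a small formula for that skeleton shows that $J_{ab}$ has a small formula.

We now count the traces. Let $(A,B)$ be an $s$–$t$ bond. The pair $\sigma_i$ separates $N_i$ from the rest of $G$, and $A$ and $B$ are connected. Hence the indices $i$ with $\sigma_i\cap A\ne\emptyset$ form an initial segment, and those with $\sigma_i\cap B\ne\emptyset$ form a final segment. There are $O((m+1)^2)$ choices for these segments, and they determine $\sigma_i\cap A$ for every $i$ outside their intersection $I$.

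For $i\in I$, write $\sigma_i=\{u_i,v_i\}$ with $u_i\in A$ and $v_i\in B$. Suppose $i,i+1\in I$. A simple path inside $A$ from $u_i$ to $u_{i+1}$ uses only edges of $S_i$, because any excursion from $S_i$ would use both vertices of $\sigma_i$ or both vertices of $\sigma_{i+1}$. The same holds for a simple path inside $B$ from $v_{i+1}$ to $v_i$.

Joining these two paths through $N_{i+1}$ gives a simple path from $u_i$ to $v_i$ that traverses $N_{i+1}$ from $u_{i+1}$ to $v_{i+1}$. Thus $u_i$ determines $u_{i+1}$ whenever the skeleton edge of $N_{i+1}$ is one-way. If that edge is not one-way, then $w(N_i)>w(N_{i+1})$ by Lemma 6, which happens fewer than $k$ times.

So there are $O(2^k(m+1)^2)$ traces, and Lemma 3 gives a small formula. ∎

### 5.4 $\mathsf{AC}^0$ and hypergraph programs

**Theorem 5.** *A sequence of Boolean functions is in $\mathsf{AC}^0$ iff, for some constant $h$, it is computed by polynomial-size HGPs of degree at most 2 whose conflict graphs are bipartite and $h$-outerplanar. The same holds for $\mathsf{mAC}^0$ and monotone HGPs. For formulas of depth $d$, one can take $h=d+2$.*

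*Proof.* The implication $(\Leftarrow)$ follows from Propositions 1(i) and 2(i) and Lemma 4.

For $(\Rightarrow)$, unfold the circuit into a polynomial-size formula $\Phi$ of depth $d$. Build a network $N$ with terminals $s,t$ by taking an edge for each input, series composition for ∨ and parallel composition for ∧. Make the forward arc of an edge present iff its input is false, and omit all backward arcs. Then $t$ is reachable from $s$ iff $\Phi$ is false.

By Proposition 2(ii), $\Phi$ is a projection of $f_{N^\bullet}$, and the literals substituted are those of $\Phi$. Instead of setting $r_s=0$, attach a pendant vertex $s_0$ to $s$ and set $p_{s_0}=0$ and $p_{s_0s}=1$. Now all the $r_v$ can be 1, and Proposition 1(ii) applies. The graph is bipartite.

In the usual drawing, $N^\bullet$ without its terminals is $(d+1)$-outerplanar, by induction on $d$. For an edge, a single vertex is left. For a parallel composition, the interiors of the parts lie side by side. For a series composition, they do so after deleting the junction vertices, which are on the outer face. One more round deletes $s_0$, $s$ and $t$. ∎

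## 6 The alternation depth of OMQ rewritings

For a class $\mathcal G$ of graphs, let $\mathrm{OMQ}_1(\mathcal G)$ consist of the OMQs with ontologies of depth 1 and Gaifman graphs in $\mathcal G$.

**Theorem 6.** *Let $\mathcal G$ be closed under topological minors.*

*(i) If $\mathcal G$ omits some $Z_k$, then all OMQs in $\mathrm{OMQ}_1(\mathcal G)$ have polynomial-size $\mathsf\Pi_4$-rewritings.*

*(ii) Otherwise, $\mathrm{OMQ}_1(\mathcal G)$ contains OMQs of size $O(n)$ whose FO- and NDL-rewritings of any fixed alternation depth $d\ge2$ have size $2^{\Omega(n^{1/(d-1)})}$. Their polynomial-size FO-rewritings have alternation depth $\Omega(\log n)$.*

*Proof.* (i) By closure, $Z_k$ is not a topological minor of any graph in $\mathcal G$. Apply Theorems 3 and 1(i).

(ii) Take the OMQs $\boldsymbol Q_{Z_n}$, and apply Theorems 1(ii) and 2 together with (C1) and (C2). ∎

The logarithmic bound is tight if $\mathcal G$ has bounded treewidth. In that case polynomial-size PE-rewritings exist [5, Section 7.5]. Their matrices can be balanced, since any monotone formula of size $S$ has an equivalent monotone formula of fan-in 2 and depth $O(\log S)$ [21].

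**Theorem 7.** *Let $\mathcal G$ be a minor-closed class of planar graphs, and let $\mathcal B$ be the class of bipartite subdivisions of its members.*

*(i) If $\mathcal G$ omits some $D_k$ and some $W_k$, then all OMQs in $\mathrm{OMQ}_1(\mathcal B)$ have polynomial-size PE-rewritings of bounded alternation depth.*

*(ii) Otherwise, $\mathrm{OMQ}_1(\mathcal B)$ contains OMQs of size $O(n)$ whose FO- and NDL-rewritings of any fixed alternation depth $d\ge2$ have size $2^{\Omega(n^{1/(2d-2)})}$. Their polynomial-size FO-rewritings have alternation depth $\Omega(\log n)$.*

*Proof.* (i) Let $G'$ be a bipartite subdivision of $G\in\mathcal G$. A simple path in $G'$ either stays within one subdivided edge, or consists of a path between two vertices of $G$ and at most two partial edges at its ends. Substituting conjunctions for the variables in the formulas of Theorem 4, we thus obtain monotone polynomial-size formulas of bounded depth for reachability in $G'$. Apply Proposition 2(i), De Morgan's laws and Theorem 1(i).

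(ii) By the encodings given after Theorem 4, some $G\in\mathcal G$ of size $O(n)$ has the parity of $\Omega(\sqrt n)$ bits as a projection of a reachability function. Take $\boldsymbol Q_{G^\bullet}$, and apply Proposition 2(ii), Theorem 1(ii), (C1) and (C2). ∎

Unlike in Theorem 6, no single constant bounds the depth for all the bipartite classes that admit one.

**Theorem 8.** *Fix $h\ge5$. All OMQs with ontologies of depth 1 and bipartite $h$-outerplanar Gaifman graphs have polynomial-size PE-rewritings of alternation depth at most $2h+3$. Some sequence of such OMQs has no polynomial-size FO- or NDL-rewritings of alternation depth at most $h-3$.*

*Proof.* By Lemma 4 and Proposition 2(i), $f_G$ has a monotone polynomial-size formula of depth at most $2h+1$. Theorem 1(i) gives the upper bound.

For the lower bound, take the formulas of depth $h-2$ from (C3). By the proof of Theorem 5, they are projections of $f_G$ for bipartite $h$-outerplanar graphs $G$ of polynomial size. Apply Theorem 1(ii). ∎

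## 7 Conclusions and open problems

For ontologies of depth 1 and classes of CQs closed under topological minors, the four levels that suffice for trees suffice whenever any constant number does. Chains of pentagons are the only obstruction. Arbitrarily high levels of the $\mathsf{AC}^0$ hierarchy appear for bipartite planar CQs, whose obstructions are diamonds and nested Wheatstone bridges. In both classifications, allowing negation or the sharing of subqueries does not enlarge the family of classes with polynomial-size rewritings of bounded depth.

Three questions remain open.

1. Does Theorem 4 hold without planarity? The lower bounds do not use it, and the upper bound uses it only for the 3-connected skeletons.
2. What is the optimal exponent in Theorem 3 as a function of $k$? Ours depends on the constant in the ladder theorem.
3. Which classes closed only under induced subgraphs admit polynomial-size rewritings of bounded alternation depth? Cliques do, as they have few independent sets, so the answer cannot be stated in terms of excluded minors.

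## References

1. M. Ajtai, Y. Gurevich. Monotone versus positive. *J. ACM* 34, 1987.
2. M. Aprile, S. Fiorini, G. Joret, S. Kober, M. Seweryn, S. Weltge, Y. Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. *SODA*, 2025.
3. B. Aspvall, M. Plass, R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.* 8, 1979.
4. D. Barrington, C.-J. Lu, P. B. Miltersen, S. Skyum. Searching constant width mazes captures the $\mathsf{AC}^0$ hierarchy. *STACS*, 1998.
5. M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Ontology-mediated queries: combined complexity and succinctness of rewritings via circuit complexity. *J. ACM* 65, 2018. Section numbers refer to the 2016 version, arXiv:1605.01207.
6. M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, V. Ryzhikov, M. Zakharyaschev. The complexity of ontology-based data access with OWL 2 QL and bounded treewidth queries. *PODS*, 2017.
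7. M. Bougeret, B. Jansen, I. Sau. Bridge-depth characterizes which minor-closed structural parameterizations of vertex cover admit a polynomial kernel. *SIAM J. Discrete Math.* 36, 2022.
8. B. Cavalar, I. Oliveira. Constant-depth circuits vs. monotone circuits. *CCC*, 2023.
9. R. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.* 10, 1965.
10. M. Elberfeld, A. Jakoby, T. Tantau. Algorithmic meta theorems for circuit classes of constant and logarithmic depth. *STACS*, 2012.
11. M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory* 17, 1984.
12. G. Gottlob, T. Schwentick. Rewriting ontological queries into small nonrecursive datalog programs. *KR*, 2012.
13. Q.-P. Gu, H. Tamaki. Improved bounds on the planar branchwidth with respect to the largest grid minor size. *Algorithmica* 64, 2012.
14. K. A. Hansen, B. Komarath, J. Sarma, S. Skyum, N. Talebanfard. Circuit complexity of properties of graphs with constant planar cutwidth. *MFCS*, 2014.
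15. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
16. T. Huynh, G. Joret, P. Micek, M. Seweryn, P. Wollan. Excluding a ladder. *Combinatorica* 42, 2022.
17. S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. On the succinctness of query rewriting over OWL 2 QL ontologies with shallow chases. arXiv:1401.4420, 2014.
18. N. Robertson, P. Seymour. Graph minors III: planar tree-width. *J. Combin. Theory Ser. B* 36, 1984.
19. B. Rossman. The average sensitivity of bounded-depth formulas. *Comput. Complexity* 27, 2018.
20. W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.
21. I. Wegener. Relating monotone formula size and monotone depth of Boolean functions. *Inf. Process. Lett.* 16, 1983.
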